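# A Square Root Law for Index Set Changes in Penalized Sample Average Approximation of Tame Finite Rank Stochastic Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The degenerate index set of a sample average approximation (SAA) of a stochastic program with complementarity constraints moves with the sample size. This paper asks how often it moves in the partially penalized scheme of Liu, Xu and Ye. We assume that the random functions range over a finite dimensional space of tame (o-minimally definable) functions, for example polynomials of bounded degree, and that the constraint set and the parameter schedules are tame. It is shown that, when $N$ iid or exchangeable observations are added one at a time, the index sets of the optimal solutions, local optimal solutions and M-stationary points change at most $C\sqrt N$ times on average, with a Gaussian tail bound. The constant does not depend on the distribution. No moment condition, constraint qualification or uniqueness of solutions is needed. For iid samples with square integrable coefficients, the order $\sqrt N$ is exact unless the index sets converge in probability. Examples with smooth data show that the number of changes can grow linearly if either tameness or finite dimensionality is dropped.

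**Keywords:** degenerate index set, partial exact penalization, M-stationary point, o-minimal structure, level crossing.

**AMS subject classification:** 90C15, 90C33, 90C31, 60G50, 03C64.

## 1 Introduction

Our subject is the one-stage stochastic mathematical program with complementarity constraints (SMPCC)

$$
\begin{aligned}
\min_{x,y}\quad & \mathbb E[f(x,y,\xi)]\\
\text{s.t.}\quad & (x,y)\in D,\\
& 0\le \mathbb E[F(x,y,\xi)]\perp y\ge 0 .
\end{aligned}\tag{1}
$$

Here $D\subseteq\mathbb R^n\times\mathbb R^m$ is closed, $\xi$ is a random vector with values in $\Xi$, and $f$ and $F$ are continuously differentiable in $(x,y)$, with values in $\mathbb R$ and $\mathbb R^m$. Given a sample $\xi^1,\dots,\xi^N$, let $f_N$ and $F_N$ be the averages of $f(\cdot,\cdot,\xi^j)$ and $F(\cdot,\cdot,\xi^j)$. Liu, Xu and Ye [17] approximate (1) by

$$
\begin{aligned}
\min_{x,y,z}\quad & \psi_N(x,y,z):=f_N(x,y)+\rho_N\sum_{i=1}^m\sqrt{(F_{N,i}(x,y)-z_i)^2+\delta_N}\\
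\text{s.t.}\quad & (x,y)\in D,\quad 0\le z\perp y\ge 0 .
\end{aligned}\tag{2}
$$

The choice $\delta_N=0$ gives their partial $\ell_1$ penalty problem, and $\delta_N>0$ gives its smoothed version.

Their reason for introducing (2) is that the degenerate index set

$$
\{i:\ F_{N,i}(x,y)=0,\ y_i=0\}\tag{3}
$$

varies with $N$, while the C-, M- and S-stationarity conditions are all written in terms of it. The analysis in [17] gets around this variation and does not measure it. We ask: *how many times does the set (3) change while the sample grows from one observation to $N$?*

The question matters when data arrive sequentially, since a step at which the index sets persist calls for no new choice among the $2^m$ branches. Convergence rates do not answer it, because an index set is a discontinuous function of the solution.

Convergence of SAA solutions and stationary points of (1) is studied in [2, 17, 18, 23], and randomly varying index sets are also a central difficulty in [19]. For sharp or strictly complementary problems, the solution or its active set is eventually identified [6, 21]. For degenerate linear programs, the optimal basis can remain random in the limit [15]. None of these results counts the changes along a growing sample. In one dimension the count reduces to the level crossings of a random walk, for which bounds of order $\sqrt N$ are due to Erdős and Hunt [8] and to Siegmund-Schultze and von Weizsäcker [22]. For (2), the index sets are instead separated by curved and singular walls in a space of many dimensions.

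Our structural assumption is that $f(\cdot,\cdot,\xi)$ and $F(\cdot,\cdot,\xi)$ range over a finite dimensional space of definable functions, and that $D$ and the schedules $\rho_N,\delta_N$ are definable (Assumption 2.4). It covers linear, quadratic and polynomial models with arbitrary random coefficients and a semialgebraic set $D$. We obtain three results.

- Under this assumption, for every exchangeable sample, the solution set of (2) deforms continuously and keeps all its index sets at all but $K_N$ of the steps up to size $N$, where
$$\mathbb E[K_N]\le C\sqrt N,\qquad \operatorname{Prob}\{K_N\ge C\sqrt{rN}\}\le e^{-r}\quad(r\ge1).$$
The constant is the same for all distributions, including those without a mean (Theorem 4.1).

- If, in addition, the sample is iid and the coefficients have finite variance, then either the degenerate index sets converge in probability, or their expected number of changes has exact order $\sqrt N$ (Theorem 5.1).

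- If either definability or finite dimensionality is dropped, the set (3) can change at asymptotically half of all steps. This happens even with smooth data, unique optimal solutions and MPEC-NNAMCQ (Section 6).

The first result rests on a crossing inequality for definable partitions (Theorem 3.5). Its proof combines the quasi-convex decomposition of Kurdyka and Parusiński [16], the radial isotropic position of Tyler [14] and Forster [9], and the chain argument of Erdős [7]. Passing to an isotropic subfamily inside a subspace is a device used in learning theory [3].

The closest probabilistic results known to us concern the Gotsman–Linial problem on the sensitivity of polynomial threshold functions [11] and geometric Littlewood–Offord problems [10, 12]. For semialgebraic partitions, Kane's bound [13] gives a version of our key estimate, Proposition 3.4, up to a power of $\log N$. Our argument loses no logarithm. It also applies to partitions that are not semialgebraic, which bounds for polynomial threshold functions do not cover.

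Section 2 collects definitions and two cited results. Section 3 proves the crossing inequality, and Section 4 applies it to (2). Section 5 gives the lower bound, and Section 6 contains the examples.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $|J|$ for the cardinality of a finite set, $a_+$ for $\max(a,0)$ and $\operatorname{sgn}$ for the componentwise sign. The symbols $\partial$ and $\mathcal N$ denote the limiting subdifferential and the limiting normal cone [20]. We abbreviate $u=(x,y,z)$ and $\mathcal W=\{(y,z):0\le z\perp y\ge0\}$.

### 2.1 Definable sets

An o-minimal structure on the real field is fixed throughout, and *definable* refers to it; see [4, 5]. The basic example consists of the semialgebraic sets. A larger one, $\mathbb R_{\mathrm{an,exp}}$, also contains the exponential, the logarithm and all analytic functions restricted to compact boxes. A family $\{Z_t\}_{t\in T}$ is definable if the set $\{(t,v):t\in T,\ v\in Z_t\}$ is definable.

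We use the following standard facts [4].

- Sets described by first order formulas in definable data are definable.
- Definable sets decompose into finitely many $C^1$ cells.
- A definable subset of $\mathbb R^q$ has empty interior exactly when its dimension is less than $q$, and it is then Lebesgue null. The boundary of a definable set is always of this kind.
- For a nonempty definable set $Y$, we have $\dim(\operatorname{cl}Y\setminus Y)<\dim Y$.

**Proposition 2.1 (Trivialization)** [4, Chapter 9] *Let $\{S_w\}_{w\in W}$ be a definable family that is the disjoint union of finitely many definable families $\{S^i_w\}_{w\in W}$. Then $W$ has a finite partition into definable sets $W'$ with the following property. For a fixed $w'\in W'$ there are homeomorphisms $\Theta_w:S_{w'}\to S_w$, $w\in W'$, such that $(w,v)\mapsto\Theta_w(v)$ is continuous and $\Theta_w(S^i_{w'})=S^i_w$ for every $i$.*

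**Proposition 2.2 (Quasi-convex decomposition)** [16, Section 1] *There is a constant $M$, depending only on $q$, such that every definable family $\{Z_t\}$ of subsets of $\mathbb R^q$ is a finite union of definable families $\{Z^i_t\}$ with the following property. For all $i$ and $t$, any two points $v,v'\in Z^i_t$ are joined in $Z^i_t$ by a rectifiable arc of length at most $M\|v-v'\|$.*

**Definition 2.3 (Labelling)** A *labelling* is a definable map $\chi:T\times\mathbb R^d\to\mathbb R$ with finitely many values. We write $\chi_t=\chi(t,\cdot)$. The *interface* of $\chi_t$ is the union of the boundaries of its level sets. A closed segment is *cut* by $\chi_t$ if $\chi_t$ is not constant on it.

The interfaces form a definable family of sets with empty interior. Since a segment is connected, a cut segment meets the interface.

### 2.2 Index sets and stationarity

**Assumption 2.4**

*(a) The set $D$ is definable. There are definable $C^1$ functions $f^l,F^l$, $l=1,\dots,s$, and a measurable map $\theta:\Xi\to\mathbb R^s$ such that*
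$$f(x,y,\xi)=\sum_{l=1}^s\theta_l(\xi)f^l(x,y),\qquad F(x,y,\xi)=\sum_{l=1}^s\theta_l(\xi)F^l(x,y).$$

*(b) There are definable functions $\rho>0$ and $\delta\ge0$ on $T\times[1,\infty)$ and a point $t\in T$ such that $\rho_N=\rho(t,N)$ and $\delta_N=\delta(t,N)$.*

Part (b) allows all constant parameters. In $\mathbb R_{\mathrm{an,exp}}$ it also allows all schedules $\rho_N=aN^\alpha$, $\delta_N=bN^{-\beta}$, with $t=(a,b,\alpha,\beta)$.

It is useful to let an observation enter gradually. For an integer $k\ge1$ and $\nu=k+\tau$ with $\tau\in[0,1]$, put

$$
\sigma_\nu:=\sum_{j=1}^k\theta(\xi^j)+\tau\,\theta(\xi^{k+1}),\qquad (f_\nu,F_\nu):=\frac1\nu\sum_{l=1}^s\sigma_{\nu,l}\,(f^l,F^l).
$$

Together with $\rho(t,\nu)$ and $\delta(t,\nu)$, this defines problem (2) for every real sample size $\nu\ge1$. As in [17], a feasible point of (2) is *M-stationary* if

$$
0\in\partial\psi_\nu(u)+\mathcal N_D(x,y)\times\{0\}+\{0\}\times\mathcal N_{\mathcal W}(y,z).
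$$

We fix one of three solution concepts: optimal solutions, local optimal solutions, or M-stationary points. The corresponding solution set of (2) is denoted by $S_\nu$. It may be empty or infinite.

**Definition 2.5 (Pattern)** The *pattern* of $u$ at sample size $\nu$ is
$$\pi_\nu(u):=\operatorname{sgn}\big(y,\ z,\ F_\nu(x,y),\ F_\nu(x,y)-z\big).$$
We put $\mathcal P_\nu:=\{\pi_\nu(u):u\in S_\nu\}$.

The pattern determines the set (3) and the index sets of the pair $(y,z)$. It also records whether $u$ is feasible for the unpenalized SAA problem.

## 3 Crossings of a definable partition

This section makes no reference to (2). We estimate how often the partial sums of arbitrary vectors, taken in random order, cross the interface of a labelling.

### 3.1 Flat pieces and isotropic position

Call a set $Z\subseteq\mathbb R^q$ *$\eta$-flat* if there is a unit vector $e$ such that $|e^T(v-v')|\le\eta\|v-v'\|$ for all $v,v'\in Z$.

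**Lemma 3.1** *Let $\{Z_t\}$ be a definable family of subsets of $\mathbb R^q$ with empty interior, and let $\eta>0$. There is an integer $L$ such that every $Z_t$ is a union of at most $L$ sets that are $\eta$-flat.*

**Proof.** Decompose the total set into $C^1$ cells, with the parameter coordinates first. It suffices to treat one cell, so we may assume that every nonempty $Z_t$ is a $C^1$ submanifold of dimension less than $q$.

Let $M$ be as in Proposition 2.2, and let $E$ be a finite $(\eta/M)$-net of the unit sphere. For $e\in E$, let $Z_t^e$ consist of the points of $Z_t$ at which every tangent vector $h$ satisfies $|e^Th|\le(\eta/M)\|h\|$. These sets form definable families. They cover $Z_t$, because every tangent space has a unit normal.

Apply Proposition 2.2 to each family $\{Z^e_t\}$. Two points $v,v'$ of a resulting piece are joined in $Z_t^e$ by an arc of length at most $M\|v-v'\|$. Parametrized by length, the arc has velocity tangent to $Z_t$ almost everywhere. Integration gives $|e^T(v-v')|\le\eta\|v-v'\|$. ∎

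Nonzero vectors $v_j\in\mathbb R^q$, $j\in J$, are in *radial isotropic position* if

$$
\sum_{j\in J}\frac{(e^Tv_j)^2}{\|v_j\|^2}=\frac{|J|}{q}\qquad\text{for every unit vector } e.\tag{4}
$$

**Lemma 3.2** *Let $a_1,\dots,a_N\in\mathbb R^d$ be nonzero. There exist $q\in\{1,\dots,d\}$, a set $J\subseteq\{1,\dots,N\}$ with $|J|\ge qN/d$, an injective linear map $B:\mathbb R^q\to\mathbb R^d$, and vectors $v_j$, $j\in J$, in radial isotropic position such that $a_j=Bv_j$.*

This is a known form of the results in [9, 14]; compare [3]. A short proof is given in the appendix.

**Lemma 3.3** *Let $\{Z_t\}$ be as in Lemma 3.1. There is a constant $C_0$ with the following property. Suppose that $J\neq\emptyset$, that the vectors $v_j$, $j\in J$, satisfy (4), and that $\varepsilon=\min_{j\in J}\|v_j\|$. If the $\omega_j$ are independent Bernoulli variables with mean $p\in(0,1)$, then for every $t$,*
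$$
\operatorname{Prob}\Big\{\Big\|\sum_{j\in J}\omega_jv_j-w\Big\|\le\varepsilon\ \text{ for some } w\in Z_t\Big\}\le\frac{C_0}{\sqrt{|J|\,p(1-p)}}.
$$

**Proof.** Put $\gamma=(2q)^{-1/2}$ and apply Lemma 3.1 with $\eta=\gamma/2$. Since the number of pieces does not depend on $t$, it suffices to bound the probability with $Z_t$ replaced by one flat piece $Z$. Let $e$ be the unit vector of this piece.

The terms of (4) that are smaller than $\gamma^2$ sum to at most $|J|/(2q)$, and no term exceeds $1$. Hence at least $|J|/(2q)$ indices satisfy $|e^Tv_j|\ge\gamma\|v_j\|$. After replacing $e$ by $-e$ if necessary, we obtain $J'\subseteq J$ with

$$
|J'|\ge\frac{|J|}{4q},\qquad e^Tv_j\ge\gamma\|v_j\|\quad(j\in J').
$$

Condition on the $\omega_j$ with $j\notin J'$. Let $\mathcal A$ be the family of subsets $A\subseteq J'$ for which the event occurs when $\{j\in J':\omega_j=1\}=A$.

Suppose that $A\subset A'$ both belong to $\mathcal A$, and let $w,w'\in Z$ be corresponding points. With $\ell=\sum_{j\in A'\setminus A}\|v_j\|$, flatness gives

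$$
\gamma\ell-2\varepsilon\le e^T(w'-w)\le\frac\gamma2\|w'-w\|\le\frac\gamma2(\ell+2\varepsilon).
$$

Thus $\ell\le6\varepsilon/\gamma$, and so $|A'\setminus A|\le6/\gamma$. Every maximal chain of subsets of $J'$ therefore contains at most $7/\gamma$ members of $\mathcal A$.

The random set $\{j\in J':\omega_j=1\}$ can be generated by choosing a uniformly random maximal chain and then, independently, a level with the binomial distribution $\mathrm{Bin}(|J'|,p)$. Each atom of this distribution has mass at most $(|J'|p(1-p))^{-1/2}$. The conditional probability of $\mathcal A$ is consequently at most $(7/\gamma)(|J'|p(1-p))^{-1/2}$, which proves the lemma. ∎

### 3.2 The crossing inequality

Let $\chi$ be a labelling on $T\times\mathbb R^d$, and let $t\in T$ and $b,a_1,\dots,a_N\in\mathbb R^d$. Take independent Bernoulli variables $\omega_i$ with mean $p$. We denote by $I_j(p)$ the probability that $\chi_t$ cuts the segment

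$$
b+\sum_{i\ne j}\omega_ia_i+[0,1]\,a_j .\tag{5}
$$

**Proposition 3.4** *There is a constant $C_1$, depending only on $\chi$, such that for all $t,b,N,a_1,\dots,a_N$ and $p\in(0,1)$,*
$$\sum_{j=1}^NI_j(p)\le C_1\sqrt{\frac{N}{p(1-p)}}.$$

**Proof.** For each $q\le d$, the interfaces of the maps $v\mapsto\chi_t(b+Bv)$ on $\mathbb R^q$ form a definable family indexed by $(t,b,B)$. Let $C_0$ be the largest of the $d$ constants that Lemma 3.3 gives for these families. We claim that some index $j$ satisfies

$$
I_j(p)\le\frac{C_0\sqrt d}{\sqrt{Np(1-p)}}.\tag{6}
$$

If some $a_j$ is zero, then $I_j(p)=0$. Otherwise take $q,J,B$ and $v_i$ from Lemma 3.2, and let $j\in J$ minimize $\|v_j\|$. Condition on the $\omega_i$ with $i\notin J$, and put $b'=b+\sum_{i\notin J}\omega_ia_i$.

The segment (5) is the image under $v\mapsto b'+Bv$ of a segment of length $\|v_j\|$ in $\mathbb R^q$. The point $\sum_{i\in J}\omega_iv_i$ is an endpoint of that segment, whichever value $\omega_j$ takes. If (5) is cut, this point lies within distance $\|v_j\|$ of a point of the interface of $v\mapsto\chi_t(b'+Bv)$. Lemma 3.3 and $|J|\ge N/d$ now give (6).

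For $i\ne j$, the number $I_i(p)$ is the average over $\omega_j$ of the corresponding number for the remaining $N-1$ vectors and the base point $b+\omega_ja_j$. All our bounds are uniform in the base point, so induction on $N$ yields

$$
\sum_{i=1}^NI_i(p)\le\frac{C_0\sqrt d}{\sqrt{p(1-p)}}\sum_{k=1}^Nk^{-1/2}\le 2C_0\sqrt d\,\sqrt{\frac N{p(1-p)}}.\qquad∎
$$

**Theorem 3.5 (Crossing inequality)** *For every labelling $\chi$ there is a constant $C$ with the following property. Let $t\in T$ and $b,a_1,\dots,a_N\in\mathbb R^d$ be arbitrary, with $N\ge1$. Form the polygonal path that starts at $b$ and takes the steps $a_1,\dots,a_N$ in uniformly random order. Let $X$ be the number of its segments that are cut by $\chi_t$. Then*

*(i) $\mathbb E[X]\le C\sqrt N$;*

*(ii) $\operatorname{Prob}\{X\ge C\sqrt{rN}\}\le e^{-r}$ for all $r\ge1$.*

**Proof.** Part (i). Order the vectors by independent uniform arrival times in $[0,1]$. Given that $a_j$ arrives at time $p$, the other vectors precede it independently with probability $p$. As in the Margulis–Russo formula, we obtain

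$$
\mathbb E[X]=\int_0^1\sum_{j=1}^NI_j(p)\,dp\le C_2\sqrt N,\qquad C_2:=\max(1,\pi C_1).
$$

Part (ii). We use Khas'minskii's iteration argument. Condition on the first $k$ steps and on the unordered collection of the next $h$ steps. The latter are in uniformly random order, so Part (i) gives

$$
\mathbb E[\text{number of cuts among steps }k+1,\dots,k+h\mid\text{first }k\text{ steps}]\le C_2\sqrt h.\tag{7}
$$

Let $r\le N$ be a positive integer. Divide the steps into $r$ consecutive blocks of length at most $h=\lceil N/r\rceil\le2N/r$, and put $g=\lceil eC_2\sqrt h\rceil\le4C_2\sqrt h$.

Let $Y$ be the number of cuts in one block. Apply (7) and Markov's inequality at the start of the block and at the times of its $g$-th, $2g$-th, … cuts. Conditionally on the earlier blocks, this gives $\operatorname{Prob}\{Y\ge jg\}\le e^{-j}$ for all integers $j\ge0$. The conditional expectation of $e^{Y/(2g)}$ is therefore at most

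$$\sum_{j\ge0}e^{-j}e^{(j+1)/2}<e^2 .$$

Hence $\mathbb E[e^{X/(2g)}]\le e^{2r}$, and so $\operatorname{Prob}\{X\ge6gr\}\le e^{-r}$. Since $6gr\le34C_2\sqrt{rN}$, this proves (ii) for integers $r\le N$. For integers $r>N$ the event is empty, because $X\le N$. Rounding a real $r\ge 1$ upwards, we may take $C=49C_2$. ∎

**Remark 3.6** Let $Z\subseteq\mathbb R^d$ be a definable set containing no segment. Its preimages under injective affine maps $\mathbb R^q\to\mathbb R^d$, $q\ge1$, have empty interior. Lemmas 3.2 and 3.3 with $p=1/2$ therefore show that a sum of $N$ nonzero vectors with independent uniform signs lies in $Z$ with probability $O(N^{-1/2})$. The bound of Fox, Kwan and Spink [10] for this problem is $N^{-1/2+o(1)}$. See [12] for the semialgebraic case.

## 4 A uniform bound on the number of changes

We return to problem (2). A sample is *exchangeable* if its law is invariant under finite permutations. This includes iid samples and any fixed data set read in random order.

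**Theorem 4.1 (Square root law)** *Let Assumption 2.4 hold. There is a constant $C$, depending only on $D$, the functions $f^l,F^l,\rho,\delta$ and the solution concept, with the following property. For every $t\in T$, every $\theta$ and every exchangeable sample, there is a random set $\mathcal K$ of positive integers such that, with $K_N:=|\{k\in\mathcal K:k<N\}|$:*

*(i) for each $k\notin\mathcal K$ there is a continuous map $H:[0,1]\times S_k\to\mathbb R^{n+2m}$ such that $H(0,\cdot)$ is the identity, each $H(\tau,\cdot)$ is a homeomorphism onto $S_{k+\tau}$, and*
$$\pi_{k+\tau}(H(\tau,u))=\pi_k(u)\qquad\text{for all }\tau\in[0,1],\ u\in S_k;$$

*(ii) for all $N$ and all $r\ge1$,*
$$\mathbb E[K_N]\le C\sqrt N,\qquad\operatorname{Prob}\{K_N\ge C\sqrt{rN}\}\le e^{-r};$$

*(iii) if the sample is infinite, then with probability one*
$$\limsup_{N\to\infty}\frac{K_N}{\sqrt{N\log\log N}}\le2C.$$

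**Proof.** Part (i). Problem (2) depends on the sample and on $t$ only through

$$w=(t,\nu,\sigma_\nu)\in W:=T\times[1,\infty)\times\mathbb R^s .$$

Its objective is a definable function of $(w,u)$. Optimality, local optimality, limiting subdifferentials and limiting normal cones are all described by first order formulas. Hence the solution sets form a definable family over $W$, and so do their subsets with a given pattern.

Apply Proposition 2.1 to these families and number the parts of $W$ by positive integers. Let $\chi_t(\nu,\sigma)$ be the number of the part containing $(t,\nu,\sigma)$, and let it be $0$ when $\nu<1$. This is a labelling on $T\times\mathbb R^{1+s}$ that depends neither on $\theta$ nor on the law of the sample.

Let $\mathcal K$ consist of those $k$ for which $\chi_t$ cuts the segment from $(k,\sigma_k)$ to $(k+1,\sigma_{k+1})$. This is a definable, hence Borel, condition on the endpoints. If $k\notin\mathcal K$, all the points $w(\tau)=(t,k+\tau,\sigma_{k+\tau})$ lie in one part of $W$. The map

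$$H(\tau,\cdot)=\Theta_{w(\tau)}\circ\Theta_{w(0)}^{-1}$$

then has the stated properties.

Part (ii). We may assume $N\ge2$. The path $\nu\mapsto(\nu,\sigma_\nu)$, $1\le\nu\le N$, starts at $(1,\theta(\xi^1))$ and has the steps $(1,\theta(\xi^j))$, $j=2,\dots,N$. Its law is unchanged if these steps are rearranged by an independent uniform permutation. Condition on the original sample and apply Theorem 3.5 to the rearranged path.

Part (iii). Use Part (ii) with $N=2^j$ and $r=2\log j$. By the Borel–Cantelli lemma, almost surely $K_{2^j}\le C\sqrt{2^{j+1}\log j}$ for all large $j$. For $2^{j-1}<N\le2^j$, monotonicity gives $K_N\le2C\sqrt{N\log j}$. Finally, $\log j/\log\log N\to1$. ∎

**Corollary 4.2** *Under the hypotheses of Theorem 4.1, each of the following changes at most $K_N$ times as $k$ runs from $1$ to $N$:*

*(i) the collection $\mathcal P_k$, and hence the collection of degenerate index sets (3) of the points of $S_k$;*

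*(ii) the cardinality of $S_k$ and the number of its connected components;*

*(iii) the truth of the statement that every point of $S_k$ is feasible for the unpenalized SAA problem.*

**Proof.** Each of these is preserved by the homeomorphism $H(1,\cdot)$. ∎

Three comments are in order.

First, the theorem does not require the solutions of (2) to converge, or even problem (1) to be well defined. It applies to Cauchy coefficients, for example. The constant is also the same for all fixed penalty parameters, exact or not.

Second, the proof uses only the definability of the solution concept. It therefore applies without change to the unpenalized SAA problem, to C-, S- and B-stationary points, and to the $\epsilon$-stationary points of [17] for fixed $\epsilon$.

Third, when there are several solutions, Part (i) says that at a step outside $\mathcal K$ each of them can be continued with its index sets intact. A solver that jumps from one solution to another may change index sets more often.

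## 5 Asymptotic lower bound

We now show that the order $\sqrt N$ is attained whenever the index sets remain random in the limit. Let $\Lambda_N=\Phi(\mathcal P_N)$, where $\Phi$ is any fixed function on collections of patterns. For instance, $\Lambda_N$ may be the collection of degenerate index sets of the points of $S_N$.

**Theorem 5.1** *Let Assumption 2.4 hold, let the sample be iid, and suppose that $\mathbb E\|\theta(\xi)\|^2<\infty$. Then*

*(i) $\Lambda_N$ converges in distribution;*

*(ii) if the limit is not a point mass, then*
$$\liminf_{N\to\infty}\sqrt N\,\operatorname{Prob}\{\Lambda_{N}\ne\Lambda_{N-1}\}>0.$$

*In case (ii), there is $c>0$ such that, for all large $N$,*
$$c\sqrt N\le\mathbb E\big|\{k<N:\Lambda_{k+1}\ne\Lambda_k\}\big|\le C\sqrt N .$$

**Proof.** Part (i). Write $\theta(\xi^j)=\mu+BX^j$, where the $X^j\in\mathbb R^q$ are iid and centered, with identity covariance. Here $q$ is the rank of the covariance of $\theta(\xi)$. Put $W_N=N^{-1/2}\sum_{j\le N}X^j$.

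Number the finitely many values of $\Phi$, and let $\lambda_\nu(w)$ be the value obtained from (2) when $\sigma_\nu=\nu\mu+\sqrt\nu\,Bw$. Then $\lambda$ is a labelling with parameter $\nu$, and $\Lambda_N=\lambda_N(W_N)$. By o-minimality, $\lambda_\nu(w)$ is eventually constant in $\nu$ for each $w$. Call this constant $\lambda_\infty(w)$. If $q=0$, it follows that $\Lambda_N$ is eventually a fixed constant, so assume $q\ge1$.

Let $Z_\nu$ be the interface of $\lambda_\nu$, and set

$$
Y=\{(1/\nu,w):\nu\ge1,\ w\in Z_\nu\},\qquad Z_\infty=\{w:(0,w)\in\operatorname{cl}Y\}.
$$

We have $\dim Y\le q$ and $\{0\}\times Z_\infty\subseteq\operatorname{cl}Y\setminus Y$. Hence $Z_\infty$ is Lebesgue null.

If $w\notin Z_\infty$, some ball about $w$ misses $Z_\nu$ for all large $\nu$. On that ball, $\lambda_\nu$ is identically $\lambda_\infty(w)$ for all large $\nu$. The central limit theorem and the extended continuous mapping theorem now give

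$$
(W_N,\Lambda_N)\Rightarrow(W,\lambda_\infty(W)),\tag{8}
$$

where $W$ is standard normal in $\mathbb R^q$.

Part (ii). We use a Stein-type integration by parts. The underlying idea, that correlation with an average forces sensitivity to single observations, is familiar from Boolean analysis [1].

Choose a value $\alpha$ such that $A=\{w:\lambda_\infty(w)=\alpha\}$ has Gaussian measure strictly between $0$ and $1$. Then $1_A$ is not almost everywhere constant, so one of its distributional partial derivatives is nonzero. Hence there are an index $i$ and a function $h\in C_c^\infty(\mathbb R^q)$ with

$$
a:=\mathbb E\big[1_A(W)\big(W_ih(W)-\partial_ih(W)\big)\big]\ne0 .
$$

For large $R$, the matrix $\mathbb E[XX^T1_{\{\|X\|\le R\}}]$ is nonsingular, where $X=X^1$. By centering a suitable truncated linear function, we obtain a bounded function $g$ such that $\mathbb E[g(X)]=0$ and $\mathbb E[g(X)X]$ is the $i$-th unit vector.

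Put $G_N=N^{-1/2}\sum_{j\le N}g(X^j)$ and $E_N=1_{\{\Lambda_N=\alpha\}}$. The convergence (8) holds jointly with $G_N\Rightarrow G$, where $(W,G)$ is Gaussian and $\mathbb E[G\mid W]=W_i$. The variables $G_N$ are bounded in $L^2$, and $E_Nh(W_N)$ is a symmetric function of the sample. Therefore

$$
\sqrt N\,\mathbb E[g(X^N)E_Nh(W_N)]=\mathbb E[G_NE_Nh(W_N)]\longrightarrow\mathbb E[1_A(W)W_ih(W)].\tag{9}
$$

The pair consisting of $E_{N-1}$ and $W_N'=W_N-X^N/\sqrt N$ is independent of $X^N$. Expanding $h$ at $W_N'$, with a remainder of order $\|X^N\|^2/N$, we obtain

$$
\sqrt N\,\mathbb E[g(X^N)E_{N-1}h(W_N)]=\mathbb E[E_{N-1}\partial_ih(W_N')]+O(N^{-1/2})\longrightarrow\mathbb E[1_A(W)\partial_ih(W)].\tag{10}
$$

Subtracting (10) from (9) yields

$$
|a|\le\sup|g|\,\sup|h|\,\liminf_{N\to\infty}\sqrt N\,\operatorname{Prob}\{E_N\ne E_{N-1}\}.
$$

This proves Part (ii). The last assertion follows by summation and Corollary 4.2. ∎

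## 6 Examples

Most of the examples have the following form, in which $\zeta$ is a component of $\xi$ and $D=\mathbb R^3$:

$$
\begin{aligned}
\min\quad&\mathbb E[x^2-2x\zeta]\\
\text{s.t.}\quad&0\le y_1\perp y_1-\mathbb E[\varphi(x,\xi)]\ge0,\\
&0\le y_2\perp y_1+y_2\ge0 .
\end{aligned}\tag{11}
$$

The Jacobian of $F$ in $y$ is a P-matrix, so MPEC-NNAMCQ holds at every feasible point.

Let $x_k$ and $\varphi_k$ be the averages of $\zeta$ and $\varphi(\cdot,\xi)$ over the first $k$ observations of an iid sample. The two terms of $\psi_k$ can be minimized simultaneously. Thus, for any $\rho_k>0$ and $\delta_k\ge0$, problem (2) has the unique optimal solution

$$x=x_k,\qquad y=(\varphi_k(x_k)_+,\,0),\qquad z=F_k(x,y).$$

The index $2$ is degenerate exactly when $\varphi_k(x_k)\le0$. We write $p_k$ for the probability that its status changes between the sizes $k$ and $k+1$.

When $\zeta$ is standard normal, we use the representation

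$$
x_{k+1}=\frac{U}{\sqrt{k+1}},\qquad x_k-x_{k+1}=\frac{V}{\sqrt{k(k+1)}},\tag{12}
$$

in which $U$ and $V$ are independent standard normal variables.

### 6.1 Sharpness of the bound

**Example 6.1** Let $\varphi=x$ and let $\zeta$ be standard normal. The correlation of $x_k$ and $x_{k+1}$ is $\sqrt{k/(k+1)}$, so $p_k=\pi^{-1}\arctan(k^{-1/2})$. The expected number of changes is asymptotic to $(2/\pi)\sqrt N$.

Theorem 4.1 cannot be strengthened to a bound $p_k\le C/\sqrt k$ that is uniform in the distribution. To see this, fix $k$ and take instead $\zeta=\beta-(k+\frac12)^{-1}$, where $\beta$ is Bernoulli with mean $1/k$. If exactly one of the first $k$ values of $\beta$ equals $1$ and the next equals $0$, then $x_k>0>x_{k+1}$. Thus $p_k\ge(1-1/k)^k$, which tends to $1/e$.

**Example 6.2** The constant can be exponential in $m$, even when $F$ is affine. Keep the objective of (11). Define affine functions of $(x,y)$ by $w_0=x$ and $w_i=2w_{i-1}-4y_i$, and impose

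$$0\le y_i\perp y_i-w_{i-1}+\tfrac12\ge0,\qquad i=1,\dots,m,$$

where $m\ge3$. The optimal solution of (2) again has $x=x_k$ and zero residual, and the $w_i$ are the iterates of $x$ under the tent map. For a given sign vector of $y$, the value $w_m$ is an affine function of $x$ with slope $\pm2^m$. Hence two points of $[0,1]$ more than $2^{-m}$ apart have different patterns.

Let $\zeta$ be normal with mean $1/2$ and standard deviation $2^m$, and put $N=4^m$. For $N/2\le k<N$, the variables $x_{k+1}$ and $2^m(x_k-x_{k+1})$ are independent and normal, with standard deviations in $[1,2]$. The event

$$x_{k+1}\in[\tfrac14,\tfrac34],\qquad 1<2^m|x_k-x_{k+1}|\le2$$

therefore has probability at least an absolute constant $c>0$, and it forces a change of pattern. So $\mathbb E[K_N]\ge cN/2=(c/2)\,2^m\sqrt N$.

### 6.2 The role of the assumptions

**Example 6.3 (Finite rank without definability)** In (11), let $\zeta$ be standard normal and let $\varphi(x)=e^{-1/x^2}\sin(1/x^2)$, with $\varphi(0)=0$. The data are $C^\infty$ and have finite rank. For fixed $U\neq0$ and $V$, formula (12) gives

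$$
x_k^{-2}=x_{k+1}^{-2}-2\sqrt k\,U^{-3}V+3U^{-4}V^2+o(1).
$$

By the Riemann–Lebesgue lemma, the conditional law of $x_k^{-2}$ modulo $2\pi$, given $U$, tends to the uniform law. Since $x_{k+1}$ is determined by $U$, dominated convergence gives $p_k\to1/2$.

**Example 6.4 (Definability without finite rank)** In (11), let $\xi=(\zeta,\eta,\tau)$ have independent components, with $\zeta$ standard normal and $\eta,\tau$ uniform on $[-\frac12,\frac12]$. Put

$$
\varphi(x,\xi)=\eta\,\big[(\tau^{14}-(x-\tau^3)^2)_+\big]^3 .
$$

This function is $C^2$ and semialgebraic in all its variables. Apart from the null event $\eta=0$, an observation contributes to $\varphi_k(x)$ exactly when its component $\tau$ lies in

$$Q(x)=\{\tau\in[-\tfrac12,\tfrac12]:|x-\tau^3|<|\tau|^7\}.$$

Every $\tau\in Q(x)$ satisfies $|\tau|^3\le\frac{16}{15}|x|$, and hence $|x-\tau^3|\le2|x|^{7/3}$. For small $x\ne0$, the set $Q(x)$ contains the interval with center $x^{1/3}$ and radius $|x|^{5/3}/8$.

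Fix nonzero $U$ and $V$ in (12). Then $|x_k|$ and $|x_{k+1}|$ have order $k^{-1/2}$, while $|x_k-x_{k+1}|$ has order $k^{-1}$. Since $k^{-7/6}=o(k^{-1})$, the sets $Q(x_k)$ and $Q(x_{k+1})$ are disjoint for large $k$. Each has measure at least a constant times $k^{-5/6}$. With probability tending to one, each therefore contains one of $\tau^1,\dots,\tau^k$.

On this event, $\varphi_k(x_k)$ and $\varphi_{k+1}(x_{k+1})$ depend on disjoint nonempty sets of the variables $\eta^j$. Conditionally on all the $\zeta^j$ and $\tau^j$, they are independent, symmetric and almost surely nonzero. Hence $p_k\to1/2$.

In both examples the degenerate index set changes at least $(\frac12-o(1))N$ times on average, although the solutions converge almost surely to the unique solution of (11).

### 6.3 Concluding remarks

Under Assumption 2.4, the movement of the degenerate index set that motivated [17] is rare. Whatever the distribution, it affects on average a fraction $O(N^{-1/2})$ of the steps.

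The constant comes from definable decompositions, and we give no explicit upper estimate for it. Theorem 5.1 does not determine the order of growth when the index sets converge in probability.

Finally, Assumption 2.4 excludes analytic integrands of infinite rank, such as the term $\cos(y\xi)$ in the test problems of [17]. Examples 6.3 and 6.4 are not analytic, and we do not know whether a bound of order $\sqrt N$, with a constant depending on the distribution, holds in the analytic case.

## Appendix

**Proof of Lemma 3.2.** Among the nonzero subspaces $V\subseteq\mathbb R^d$ that maximize $|\{j:a_j\in V\}|/\dim V$, choose one of least dimension $q$. Put $J=\{j:a_j\in V\}$. Comparison with $\mathbb R^d$ gives $|J|\ge qN/d$. By the choice of $V$, a subspace of $V$ of dimension $i$, with $0<i<q$, contains $a_j$ for fewer than $i|J|/q$ indices $j$.

Identify $V$ with $\mathbb R^q$. We show that

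$$\Psi(G)=\sum_{j\in J}\log\|Ga_j\|$$

attains its infimum over the matrices with $|\det G|=1$.

By the singular value decomposition, there is a minimizing sequence of the form $G=\operatorname{diag}(e^{t_1},\dots,e^{t_q})Q$, with $Q$ orthogonal, $t_1\ge\dots\ge t_q$ and $\sum_it_i=0$. We may assume that $Q\to\bar Q$ along the sequence.

Let $n_i$ be the number of $j\in J$ for which the first nonzero coordinate of $\bar Qa_j$ is the $i$-th. Then $\Psi(G)\ge\sum_in_it_i-O(1)$ along the sequence. For $i<q$, the vectors counted by $n_{i+1},\dots,n_q$ lie in a subspace of dimension $q-i$. Hence $n_1+\dots+n_i>i|J|/q$, and by integrality the difference is at least $1/q$. Summation by parts gives

$$
\sum_{i=1}^qn_it_i=\sum_{i=1}^{q-1}(t_i-t_{i+1})\Big(n_1+\dots+n_i-\frac{i|J|}q\Big)\ge\frac{t_1-t_q}{q}.
$$

The sequence is therefore bounded, and a minimizer $G$ exists.

Put $v_j=Ga_j$. For every symmetric matrix $A$ of trace zero, the derivative of $\Psi(e^{\tau A}G)$ at $\tau=0$ vanishes, that is,

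$$\sum_{j\in J}\frac{v_j^TAv_j}{\|v_j\|^2}=0 .$$

Thus $\sum_{j\in J}v_jv_j^T/\|v_j\|^2$ is a multiple of the identity. Its trace is $|J|$, which gives (4). We take for $B$ the map $G^{-1}$ followed by the inclusion of $V$ in $\mathbb R^d$. ∎
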